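# Learning by area: gradient descent turns the weights of a controlled residual network into a rough path

Claude

*Autonomous unpublished manuscript*

# Chapter 1. Introduction

Skip connections [12] made it possible to train networks with hundreds of layers. They also made depth look like time [5], since a residual layer adds an increment to the hidden state as an Euler step does. The weights thus become a path indexed by the layer, and the regularity of this path decides which calculus describes a very deep network. This is clearest for a network of depth $L$ in controlled form,

$$h_{k+1}=h_k+F(h_k)(W_{k+1}-W_k).\tag{1.1}$$

Bayer, Friz and Tapia [1] bound the sensitivity of (1.1) through the $p$-variation of $W$ when $p<2$. When $2\le p<3$, their bound also involves the iterated sums of $W$, that is, the second level of a rough path.

In the existing theory, the regularity of trained weights is inherited from the initialization. Sander, Ablin and Peyré [17] prove that training preserves Lipschitz dependence on the layer in linear networks. Marion, Wu, Sander and Biau [16] prove this for smooth activations, and observe that it can fail for ReLU. Cont, Rossier and Xu [4] obtain a conditional bound in 2-variation. Random initializations lead to Young equations before training [2] and to mean ODEs during training [3]. Gassiat and Suciu [8] train a rough path, but its roughness is present from the start and their gradient flow only translates it by a more regular path.

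Susanna's thesis [18] writes two networks in the form (1.1). In the first, [18, (2.9)], the weight matrices of the usual ResNet are the *values* of the driving path, so ordinary training is gradient descent on these values. The thesis shows that $Q\log L$ steps keep the 1-variation bounded, for every $Q$. The second, [18, (2.21)], reads, up to transposition,

$$h_{k+1}=h_k+(W_{k+1}-W_k)\,\sigma(h_k).\tag{1.2}$$

It is connected there to a Young differential equation, but it is never trained. This suggests a question. *Does gradient descent on the values of the path keep (1.2), or a general network (1.1), in the finite variation regime, or at least in the Young regime?*

We answer this for a small constant learning rate, with the two ends of the path fixed at zero. Suppose for instance that the initial weights are independent and of size $1/L$, so that their 1-variation is bounded.

1. One explicit matrix $B_0$ decides the answer. Regularity survives $Q\log L$ steps for all $Q$ if and only if $B_0$ is symmetric and negative semidefinite. For (1.2) with $\sigma=\tanh$ and width at least 2, this fails for almost every dataset.
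2. When it fails, we find the exact order of every $p$-variation. The smallest $p$ for which it is bounded rises continuously from 1 to 2 as $Q$ increases (Theorem 3.3.2).
3. The loss starts to fall within $O(1)$ steps of a deterministic time $T_L\asymp\log L$. In this window **the weights converge uniformly to zero, while their iterated sums approach a nontrivial deterministic limit**. The network becomes an ODE with a different architecture and with complex weights, and these weights perform exact gradient descent (Theorem 3.4.2).
4. On an open set of datasets this mechanism drives the loss to zero, and the vanishing weights enclose a Lévy area bounded away from zero (Theorem 4.0.1).

To our knowledge, this is the first proof that training creates a nontrivial second level out of an initialization of bounded variation. It shows that the iterated sums in [1] can carry everything that a network has learned. Gradient descent on the *increments* of $W$ is a different algorithm, of the type studied in [16], and we make no claim about it.

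Several ingredients are classical. Small fast oscillations generate Lie brackets [19] and rough paths above the zero path [15], and anomalous areas arise in homogenization [6]. Here the oscillation is selected by the optimizer. We use a discrete form of Goh's transformation [10], a bootstrap around the fastest growing modes as in pattern formation [11], and a simple version of Wigner measures [9]. A limiting trajectory issuing from a saddle also appears in matrix factorization [14].

# Chapter 2. ResNet model

This chapter introduces the network and the equation that will describe its limit. It then rewrites a step of gradient descent as a tridiagonal operator.

## 2.1 ResNet and rough paths

Let $f_1,\dots,f_m$ be vector fields on $\mathbb R^{d_0}$, and put $F(h)w=\sum_\mu w^\mu f_\mu(h)$. We write $U_{k,l}=U_l-U_k$ for increments. The forward pass and the objective are

$$h_0=x,\qquad h_{k+1}=h_k+F(h_k)W_{k,k+1},\qquad J(W)=\ell(h_L).\tag{2.1}$$

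The parameters are $W_1,\dots,W_{L-1}\in\mathbb R^m$, and $W_k=0$ for all other $k$. The state $h_k$ stacks the hidden states of all samples.

**Remark 2.1.1.** If $W_L$ were trained too, the first step would create a jump of size about $\eta|F(x)^\top\nabla\ell(x)|$ at the last layer, where $\eta$ is the learning rate. Fixing the ends removes this trivial obstruction to a continuous limit.

**Notation 2.1.2.** We set $\|U\|_r=(\sum_k|U_k|^r)^{1/r}$ and use operator norms for matrices acting on vectors. The $p$-variation is the maximum of $(\sum_i|U_{k_i,k_{i+1}}|^p)^{1/p}$ over increasing sequences in $\{0,\dots,L\}$. Hence

$$\Big(\sum_k|U_{k,k+1}|^p\Big)^{1/p}\le\|U\|_{p\text{-var}}\le2\|U\|_p.\tag{2.2}$$

The iterated sums of $W$ are

$$\mathbb W_{k,l}=\sum_{k\le i<l}W_{k,i}W_{i,i+1}^\top=\sum_{k\le i<l}\gamma_i-W_kW_{k,l}^\top,\qquad\gamma_i:=W_iW_{i,i+1}^\top.\tag{2.3}$$

Their antisymmetric part is the Lévy area of the polygonal path. Their symmetric part is $\frac12W_{k,l}W_{k,l}^\top$ minus half the quadratic variation. Constants $c,C>0$ never depend on $L$.

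Put $g_{\mu\nu}=Df_\nu f_\mu$. Given $\Gamma\in L^1([0,1],\mathbb R^{m\times m})$, consider

$$\begin{aligned}\dot H_s&=\sum_{\mu,\nu}\Gamma_s^{\mu\nu}g_{\mu\nu}(H_s),&H_0&=x,\\ \dot\Pi_s&=-\sum_{\mu,\nu}\Gamma^{\mu\nu}_sDg_{\mu\nu}(H_s)^\top\Pi_s,&\Pi_1&=\nabla\ell(H_1).\end{aligned}\tag{2.4}$$

The first line is the equation $dH=F(H)\,d\mathbf W$ driven by the rough path with first level $0$ and second level $\int\Gamma$; see [7]. The second line is its adjoint. Our proofs use (2.4) only as an ODE.

## 2.2 Gradient descent

The weights evolve by $W_k(t+1)=W_k(t)-\eta\nabla_kJ(W(t))$ for $1\le k\le L-1$. Back-propagation computes

$$q_L=\nabla\ell(h_L),\qquad q_k=\big(I+A_k(W_{k,k+1})\big)q_{k+1},\qquad A_k(w):=\sum_\nu w^\nu Df_\nu(h_k)^\top.$$

Define the $m\times m$ matrices

$$B(h,q)_{\mu\nu}=\langle q,g_{\mu\nu}(h)\rangle,\qquad B_0=B(x,\nabla\ell(x)).$$

**Lemma 2.2.1.** *A step of gradient descent maps $W$ to $P[W]W$. Here $P[W]$ acts on sequences supported in $\{1,\dots,L-1\}$ by*

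$$(P[W]U)_k=U_k-\eta B_k^+U_{k,k+1}+\eta(B_k^-)^\top U_{k-1,k},\qquad 1\le k\le L-1,$$

*where*

$$B_k^+=B(h_k,q_{k+1}),\qquad(B_k^-)_{\mu\nu}=\int_0^1\langle q_k,Df_\nu(h_{k-1}+\tau h_{k-1,k})f_\mu(h_{k-1})\rangle\,d\tau.$$

*Proof.* The value $W_k$ enters two increments, so

$$\begin{aligned}(\nabla_kJ)^\mu&=\langle q_k,f_\mu(h_{k-1})\rangle-\langle q_{k+1},f_\mu(h_k)\rangle\\&=\langle q_k-q_{k+1},f_\mu(h_k)\rangle-\langle q_k,f_\mu(h_k)-f_\mu(h_{k-1})\rangle.\end{aligned}$$

Insert the recursion for $q$ in the first term and the recursion for $h$ in the second. ∎

For a real matrix $B$, define the Hermitian matrices

$$S(B,\theta)=I+\eta\big[(1-e^{\mathrm i\theta})B+(1-e^{-\mathrm i\theta})B^\top\big],\qquad S(\theta)=S(B_0,\theta).$$

The operator $P:=P[0]$ is the compression to $\{1,\dots,L-1\}$ of the convolution on $\mathbb Z$ with symbol $S(\theta)$. For a unit vector $z\in\mathbb C^m$ we have $z^*S(\theta)z=1+2\eta\operatorname{Re}((1-e^{\mathrm i\theta})z^*B_0z)$. The largest eigenvalue of $S(\theta)$ over all $\theta$ is therefore

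$$\Lambda=1+\eta\lambda,\qquad\lambda=2\max_{|z|=1}\big(\operatorname{Re}z^*B_0z+|z^*B_0z|\big).\tag{2.5}$$

Thus $\Lambda=1$ exactly when every $z^*B_0z$ is real and nonpositive, that is, when **$B_0$ is symmetric and negative semidefinite**. Symmetry is Goh's condition $\langle\nabla\ell(x),[f_\mu,f_\nu](x)\rangle=0$.

**Example 2.2.2.** Consider (1.2) with $\sigma=\tanh$, samples $(x^i,y^i)\in\mathbb R^d\times\mathbb R^d$ for $i\le N$, and $\ell(h)=\frac1{2N}\sum_i|h^i-y^i|^2$. We call this the *tanh network*. Here $m=d^2$, a vector $z\in\mathbb C^m$ is a $d\times d$ matrix, and

$$z^*B(h,q)z=\sum_i(q^i)^\top z\operatorname{diag}(\sigma'(h^i))\,\bar z\,\sigma(h^i).\tag{2.6}$$

In particular $z^*B_0z=\sum_{j,k,l}\tau_{jkl}z_{jk}\bar z_{kl}$, with $\tau_{jkl}=\frac1N\sum_i(x^i_j-y^i_j)\sigma'(x^i_k)\sigma(x^i_l)$.

Let $d\ge2$. The diagonal entry of $B_0$ with index $(1,2)$ is zero. If $B_0$ is symmetric and semidefinite, the corresponding row and column vanish, and so $\tau_{121}=0$. Since $\tau_{121}$ is a nonzero analytic function of the data, $\Lambda>1$ for Lebesgue almost every dataset.

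# Chapter 3. Weights regularity

We first identify the fastest growing modes and show that the weights follow the linearized dynamics while $\|W\|_2$ is small. This gives the $p$-variation in Section 3.3. Section 3.4 treats the nonlinear window, in which $\|W\|_2$ is of order one.

## 3.1 Setting

The following assumption holds throughout.

**Assumption 3.1.1.**

(i) The fields $f_\mu$ are $C^3$ and bounded together with their first three derivatives, and $\ell\in C^2$.

(ii) The learning rate $\eta>0$ is independent of $L$ and $t$, and $4\eta|B_0|<1$.

(iii) $W_k(0)=L^{-\kappa}\xi_k$ for $1\le k\le L-1$, where $\kappa>1/2$. The entries of the $\xi_k$ are i.i.d. with a fixed law, which is bounded and centred and has variance $v^2>0$.

Condition (ii) makes $S(\theta)$ positive definite, so $\|P\|_{2\to2}\le\Lambda$. Condition (iii) includes centred truncated normal initializations. The initial 1-variation is bounded if $\kappa\ge1$, and the initial path is uniformly $\kappa$-Hölder if $\kappa\le1$.

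**Lemma 3.1.2 (Fastest modes).** *Let $\Lambda>1$. There are $\chi\in(0,1/4]$, frequencies $\theta_1,\dots,\theta_R\in(0,\pi]$ and vectors $\zeta_a\in\mathbb C^m$, with $S(\theta_a)\zeta_a=\Lambda\zeta_a$ and $\sum_a|\zeta_a|^2=1$, such that as $t\to\infty$*

$$\int_{-\pi}^\pi\operatorname{tr}S^{2t}\,d\theta\sim c\,\Lambda^{2t}t^{-2\chi},$$

*and, for every $n\in\mathbb Z$,*

$$\hat c_n(t):=\frac{\int e^{-\mathrm in\theta}S^{2t}\,d\theta}{\int\operatorname{tr}S^{2t}\,d\theta}\longrightarrow\sum_a\operatorname{Re}\big(e^{\mathrm in\theta_a}\bar\zeta_a\zeta_a^\top\big).$$

*If $\Lambda$ is attained at a single point of $(0,\pi]$, as a simple eigenvalue with a nondegenerate maximum, then $\chi=1/4$ and one may take $R=1$.*

*Proof.* The trigonometric polynomial $\det(\Lambda I-S(\theta))$ does not vanish at $0$, since $S(0)=I$. It therefore has finitely many zeros. By Rellich's theorem [13, II.6], the eigenvalues and orthonormal eigenvectors of $S(\theta)$ can be chosen analytic in $\theta$.

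A branch that reaches $\Lambda$ at $\theta'$, with unit eigenvector $e$, does so with a finite even order of contact $2b$. By Laplace's method, its contribution to the measure $S^{2t}d\theta$ near $\theta'$ is asymptotic to a positive multiple of $\Lambda^{2t}t^{-1/(2b)}ee^*\delta_{\theta'}$. The contacts with the largest $b$ dominate, and $\chi=1/(4b)$.

Finally $S(-\theta)=\overline{S(\theta)}$. Hence $\hat c_n(t)$ is real, and an atom $(\theta',e)$ with $\theta'<0$ can be replaced by $(-\theta',\bar e)$. Atoms with equal frequencies and parallel vectors can be merged. ∎

When $\Lambda>1$, we measure the progress of training by

$$u_t=vL^{1/2-\kappa}\Big(\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}S^{2t}d\theta\Big)^{1/2}\asymp L^{1/2-\kappa}\Lambda^t(1+t)^{-\chi}.\tag{3.1}$$

Let $T_L$ be the first $t$ with $u_t\ge1$, and put $\rho_L=u_{T_L}$. Since $u_{t+1}\le\Lambda u_t$, we have $\rho_L\in[1,\Lambda]$ for large $L$. Lemma 3.1.2 gives

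$$T_L=\frac{(\kappa-\frac12)\log L+\chi\log\log L}{\log\Lambda}+O(1),\qquad\frac{u_{T_L+j}}{\rho_L}\to\Lambda^j\quad(j\in\mathbb Z),\tag{3.2}$$

and

$$u_{t'}\le C(1+t-t')\Lambda^{t'-t}u_t\qquad(t'\le t).\tag{3.3}$$

## 3.2 Forward, backward and training bounds

The 1-variation of the weights will reach order $\sqrt L$, so a direct Grönwall estimate is of no use. Summation by parts replaces it by $\|W\|_2^2$.

**Lemma 3.2.1 (Hidden states and adjoints).** *There is $\delta\in(0,1)$, depending only on $F$, with the following property. If $\|W\|_\infty\le\delta$ and $\|W\|_2\le K$, then uniformly in $k$, with constants depending on $K$,*

$$\begin{aligned}h_k&=x+\sum_{i<k}\sum_{\mu,\nu}\gamma_i^{\mu\nu}g_{\mu\nu}(h_i)+O(\|W\|_\infty),\\q_k&=\nabla\ell(h_L)+\sum_{k\le i<L}\sum_{\mu,\nu}\gamma_i^{\mu\nu}Dg_{\mu\nu}(h_i)^\top q_{i+1}+O(\|W\|_\infty).\end{aligned}\tag{3.4}$$

*Moreover $h_k$ and $q_k$ are bounded, $B_k^\pm=B(h_k,q_k)+O(\|W\|_\infty)$, and for all $r\in[1,\infty]$*

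$$\max_k|B^\pm_k-B_0|+\|P[W]-P\|_{r\to r}\le C\|W\|_2.\tag{3.5}$$

*Proof.* Put $\epsilon_k=|W_k|+|W_{k+1}|$ and $\tilde\gamma_k=-W_{k,k+1}W_{k+1}^\top$. Define

$$\tilde h_k=h_k-F(h_k)W_k,\qquad\tilde q_k=(I+A_k(W_k))q_k.$$

These agree with $h_k$ and $q_k$ at $k=0$ and $k=L$. The recursions give the exact identities

$$\begin{aligned}\tilde h_{k+1}-\tilde h_k&=-\big(F(h_{k+1})-F(h_k)\big)W_{k+1},\\\tilde q_k-\tilde q_{k+1}&=\big[A_k(W_{k+1})-A_{k+1}(W_{k+1})+A_k(W_k)A_k(W_{k,k+1})\big]q_{k+1}.\end{aligned}$$

The first right-hand side and the square bracket are $O(\epsilon_k^2)$, and $\sum\epsilon_k^2\le4K^2$. Hence $h$ is bounded. Choose $\delta$ so that $|A_k(W_k)|\le1/2$. Then $|q_k|\le2|\tilde q_k|$, and the discrete Grönwall inequality bounds $q$.

By Taylor's formula, up to $O(\epsilon_k^3)$, the first right-hand side equals $\sum\tilde\gamma_k^{\mu\nu}g_{\mu\nu}(h_k)$. Up to the same error, the bracket equals

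$$\sum_{\mu,\nu}\Big(\tilde\gamma_k^{\mu\nu}D^2f_\nu[f_\mu,\cdot]+\gamma_k^{\mu\nu}Df_\nu Df_\mu\Big)^\top(h_k).$$

These errors sum to $O(\|W\|_\infty)$.

Next, $\gamma_k-\tilde\gamma_k=W_{k+1}W_{k+1}^\top-W_kW_k^\top$. The coefficients multiplying $\tilde\gamma_k$ are bounded and have increments $O(\|W\|_\infty)$. By summation by parts, replacing $\tilde\gamma$ with $\gamma$ in the sums costs $O(\|W\|_\infty)$. Since $Dg_{\mu\nu}=D^2f_\nu[f_\mu,\cdot]+Df_\nu Df_\mu$, this proves (3.4).

It follows that $|h_k-x|+|q_k-\nabla\ell(x)|\le C\|W\|_2$. The remaining claims follow from Lemma 2.2.1. ∎

For the rest of this section let $\Lambda>1$, and write $V(t)=P^tW(0)$ for the linearized dynamics. The matrix $P^t$ has at most $2t+1$ nonzero block diagonals, and each block has norm at most $\Lambda^t$. Therefore

$$\|P^t\|_{r\to r}\le(2t+1)\Lambda^t,\qquad r\in[1,\infty].\tag{3.6}$$

**Lemma 3.2.2 (Self-averaging).** *Almost surely the following hold. For every even $r$, all large $L$ and all $t\le T_L$,*

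$$\|V(t)\|_r\le C_rL^{1/r-1/2}u_t.$$

*For every $n\in\mathbb Z$,*

$$\max_{t\le T_L}\max_{l\le L}\Big|u_t^{-2}\sum_{k<l}V_k(t)V_{k+n}(t)^\top-\frac lL\hat c_n(t)\Big|\to0.\tag{3.7}$$

*Proof.* Fix $t\le T_L$ and set $X_k=\sqrt L\,V_k(t)/u_t$. This is a linear function of the $\xi_l$ with $|l-k|\le t$. By (3.1) and (3.6), $|X_k|\le C(\log L)^2$.

If $k$ is farther than $t+|n|$ from both ends, then $X_k$ and $X_{k+n}$ are given by the convolution on $\mathbb Z$. Parseval's identity yields $\mathbb EX_kX_{k+n}^\top=\hat c_n(t)$. In particular $\mathbb E|X_k|^2=1$. Khintchine's inequality for bounded, independent, centred variables then bounds $\mathbb E|X_k|^r$ by a constant. The other $O(\log L)$ indices contribute only a power of $\log L$ to the sums below.

Split each of the sums $\sum_{k<l}X_kX_{k+n}^\top$ and $\sum_k|X_k|^r$ into residue classes modulo $2t+|n|+1$. The terms in a class are independent and bounded by a power of $\log L$. By Hoeffding's inequality, for large $L$ each sum deviates from its mean by more than $L^{3/4}$ with probability at most $\exp(-L^{1/3})$. A union bound over $t$ and $l$, followed by the Borel–Cantelli lemma, completes the proof. ∎

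From now on we work on this event of probability one. The remaining arguments are deterministic.

**Lemma 3.2.3 (The weights stay spread over the layers).** *For every even $r$ and every $j\ge0$ there is $C$ such that, for large $L$,*

$$\|W(t)\|_r\le CL^{1/r-1/2}u_t\quad(t\le T_L+j),\qquad\|W(t)-V(t)\|_2\le Cu_t^2\quad(t\le T_L).$$

*Proof.* Fix an even $r\ge4$, and let $r'$ range over $\{2,r\}$. Given a small $\varepsilon>0$, (3.3) provides a constant $M$ such that $u_t\le\varepsilon$ for $t\le T_L-M$. On this range we prove by induction that

$$\|W(t)\|_{r'}\le2C_{r'}L^{1/r'-1/2}u_t.$$

If this holds at all times $t'<t$, then $\|W(t')\|_\infty\le\|W(t')\|_2\le\delta$, and Lemma 3.2.1 applies with $K=1$. Duhamel's formula reads

$$W(t)-V(t)=\sum_{t'<t}P^{t-1-t'}\big(P[W(t')]-P\big)W(t').$$

Together with (3.5), (3.6) and (3.3), it gives

$$\|W(t)-V(t)\|_{r'}\le CL^{1/r'-1/2}\sum_{t'<t}(t-t')\Lambda^{t-t'}u_{t'}^2\le C'L^{1/r'-1/2}u_t^2.$$

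The constant $C'$ does not depend on $\varepsilon$, so the induction closes when $\varepsilon$ is small.

There remain $M+j$ steps, during which $u_t\asymp1$. Suppose that $\|W\|_2=O(1)$ and $\|W\|_r=O(L^{1/r-1/2})$ at the start of such a step. Then $\|W\|_\infty\le\|W\|_r\to0$, so Lemma 3.2.1 applies, and the step multiplies both norms by a bounded factor. This proves the first bound. On these last steps the second bound follows from the triangle inequality. ∎

## 3.3 Main regularity result

For comparison we first recall the result for the usual architecture. It is not used below.

**Theorem 3.3.1** ([18, Theorems 3.3.3 and 3.4.2])**.** *Consider $h_{k+1}=h_k+L^{-\alpha}\sigma(W_kh_k)$ with $\alpha\in(1/2,1]$, under Assumptions 3.1.1 and 3.3.2 of [18] with $\nu=\gamma=1$. For every $Q>0$, after at most $Q\log L$ steps with learning rates at most $1$, the 1-variation of $L^{1-\alpha}W$ is bounded uniformly in $L$.*

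In the controlled form [18, (2.9)] of that network, the trained coordinates drive constant vector fields, whose $g_{\mu\nu}$ vanish. That system also has an untrained time coordinate, so it is not literally an instance of (2.1). It corresponds, however, to the degenerate side of the following dichotomy.

**Theorem 3.3.2.**

*(i) Suppose that $B_0$ is symmetric and negative semidefinite. Then $\|W(t)\|_{1\text{-var}}\le CL^{1-\kappa}$ for large $L$ and all $t\le cL^{\kappa-1/2}$.*

*(ii) Otherwise $\Lambda>1$. Put $Q_*=(\kappa-\frac12)/\log\Lambda$. Almost surely, for all $p\in[1,\infty)$ and $Q\in(0,Q_*]$,*

$$\big\|W(\lfloor Q\log L\rfloor)\big\|_{p\text{-var}}\asymp L^{\frac1p-\kappa+Q\log\Lambda}\,(\log L)^{-\chi}\qquad\text{as }L\to\infty.$$

For $\kappa=1$, the $p$-variation in (ii) is bounded exactly when $p\ge(1-Q\log\Lambda)^{-1}$. This threshold exceeds 1 for every $Q>0$ and reaches 2 at $Q_*$. Taking a smaller $\eta$ only increases $Q_*$.

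*Proof.* (i) Here $\|P\|_{2\to2}\le1$. By (3.5),

$$\|W(t+1)\|_2\le(1+C\|W(t)\|_2)\|W(t)\|_2$$

as long as $\|W(t)\|_2\le\delta$. Initially $\|W(0)\|_2\le C_0L^{1/2-\kappa}$. By induction, twice this bound holds for $t\le cL^{\kappa-1/2}$. Finally $\|W\|_{1\text{-var}}\le2\sqrt L\|W\|_2$.

(ii) Let $t=\lfloor Q\log L\rfloor$. By (3.1), $u_t\to0$, and then $t\le T_L$ by (3.3). We must show that $\|W(t)\|_{p\text{-var}}\asymp L^{1/p-1/2}u_t$.

For an even $r\ge p$, (2.2), Hölder's inequality and Lemma 3.2.3 give

$$\|W(t)\|_{p\text{-var}}\le2L^{1/p-1/r}\|W(t)\|_r\le CL^{1/p-1/2}u_t.$$

For the lower bound, (3.7) and Lemma 3.1.2 give

$$u_t^{-2}\sum_k|V_{k,k+1}(t)|^2\to2\sum_a(1-\cos\theta_a)|\zeta_a|^2>0.$$

Put $\Delta_k=W_{k,k+1}(t)$. Since $\|W(t)-V(t)\|_2=o(u_t)$, we have $\|\Delta\|_2\ge cu_t$. Also $\|\Delta\|_4\le CL^{-1/4}u_t$. By Hölder's inequality,

$$\|\Delta\|_1\ge\|\Delta\|_2^3/\|\Delta\|_4^2\ge cL^{1/2}u_t.$$

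Thus $\|W(t)\|_{p\text{-var}}\ge\|\Delta\|_p\ge L^{1/p-1}\|\Delta\|_1\ge cL^{1/p-1/2}u_t$. ∎

## 3.4 The weights in the depth limit

Assume $\Lambda>1$. By Lemmas 3.2.1 and 3.2.3 and by (3.3), $J(W(t))\to\ell(x)$ whenever $T_L-t\to\infty$. So nothing is learned while the weights become rough. We now describe the steps $T_L+j$.

The limit will be expressed through complex amplitudes of the fastest modes. Let $\mathcal Z=C([0,1],(\mathbb C^m)^R)$, with norm $\|z\|=\sup_s(\sum_a|z_a(s)|^2)^{1/2}$. We regard $\zeta=(\zeta_a)$ as a constant element of $\mathcal Z$. For $z\in\mathcal Z$ set

$$c_n[z]=\sum_a\operatorname{Re}\big(e^{\mathrm in\theta_a}\bar z_az_a^\top\big),\qquad\Gamma[z]=c_1[z]-c_0[z].$$

Let $H[z]$ and $\Pi[z]$ solve (2.4) with this $\Gamma$, and put $\mathcal J(z)=\ell(H_1[z])$.

A variation $\delta\Gamma$ changes $\ell(H_1)$, to first order, by $\int\sum\delta\Gamma_s^{\mu\nu}B(H_s,\Pi_s)_{\mu\nu}\,ds$. Moreover, for every real matrix $B$,

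$$\sum_{\mu,\nu}\Gamma[z]^{\mu\nu}B_{\mu\nu}=\frac1{2\eta}\sum_az_a^*\big(I-S(B,\theta_a)\big)z_a.$$

Hence gradient descent on $\mathcal J$, for the real $L^2$ inner product, is the map

$$\Psi(z)=z-\eta\nabla\mathcal J(z),\qquad\Psi(z)_a(s)=S\big(B(H_s[z],\Pi_s[z]),\theta_a\big)z_a(s).\tag{3.8}$$

Its linearization at $0$ is $(\mathsf Sz)_a=S(\theta_a)z_a$, which satisfies $\|\mathsf S\|\le\Lambda$ and $\mathsf S\zeta=\Lambda\zeta$. The next lemma is Poincaré's classical construction of an unstable curve.

**Lemma 3.4.1.** *The limit $Z(\rho)=\lim_{M\to\infty}\Psi^M(\rho\Lambda^{-M}\zeta)$ exists in $\mathcal Z$, locally uniformly in $\rho\ge0$. It satisfies $Z(\Lambda\rho)=\Psi(Z(\rho))$ and, as $\rho\to0$,*

$$Z(\rho)=\rho\zeta+O(\rho^3),\qquad\mathcal J(Z(\rho))=\ell(x)-\tfrac\lambda2\rho^2+O(\rho^4).\tag{3.9}$$

*If $z^{j+1}=\Psi(z^j)$ for all $j\in\mathbb Z$, and $\Lambda^{-j}z^j\to\rho\zeta$ as $j\to-\infty$ for some $\rho>0$, then $z^j=Z(\rho\Lambda^j)$.*

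*Proof.* By Grönwall's inequality, $\Gamma\mapsto B(H,\Pi)$ is Lipschitz on bounded sets, and it equals $B_0$ at $\Gamma=0$. Since $\Gamma[z]$ is quadratic, $\Psi$ is Lipschitz on bounded sets. In the unit ball,

$$\|\Psi(z)-\mathsf Sz\|\le C\|z\|^3,\qquad\|\Psi(z)-\Psi(z')\|\le\big(\Lambda+C\|z\|^2+C\|z'\|^2\big)\|z-z'\|.$$

Take $\rho\le1/2$ so small that $\prod_{j<0}(1+8C\rho^2\Lambda^{2j})\le2$. Two pieces of orbit, indexed by $-M\le j\le0$ and bounded by $2\rho\Lambda^j$, then satisfy

$$\|z^0-\tilde z^0\|\le2\Lambda^M\|z^{-M}-\tilde z^{-M}\|.\tag{3.10}$$

By induction, the orbit started from $\rho\Lambda^{-M}\zeta$ at index $-M$ obeys this bound.

The orbits started at indices $-M-1$ and $-M$ differ by $O(\rho^3\Lambda^{-3M})$ at index $-M$. By (3.10) they differ by $O(\rho^3\Lambda^{-2M})$ at index $0$. This proves convergence for small $\rho$ and the first expansion. The second follows from the first variation computed above. Applying powers of $\Psi$ gives convergence for all $\rho$, and the functional equation.

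For the last claim, shift the index so that $\rho$ is small and $\|z^j\|\le2\rho\Lambda^j$ for $j\le0$. Then (3.10) gives $\|z^0-\Psi^M(\rho\Lambda^{-M}\zeta)\|\to0$. This works for every sufficiently negative shift, and the remaining indices follow by applying $\Psi$. ∎

**Theorem 3.4.2.** *Let $\Lambda>1$. Almost surely, the following holds for every $j\in\mathbb Z$ and every $\alpha\in(0,1/2)$. Let $W=W(T_L+j)$, let $h$ be its hidden states, and let $z=Z(\rho_L\Lambda^j)$. Then, as $L\to\infty$,*

$$L^\alpha\|W\|_\infty\to0,\qquad\max_{0\le k<l\le L}\Big(\frac L{l-k}\Big)^{2\alpha}\Big|\mathbb W_{k,l}-\int_{k/L}^{l/L}\Gamma[z]\,ds\Big|\to0,\tag{3.11}$$

*and*

$$\max_k\big|h_k-H_{k/L}[z]\big|\to0,\qquad J(W)-\mathcal J(z)\to0.\tag{3.12}$$

Thus the $\alpha$-Hölder rough path distance between $(W,\mathbb W)$ and $(0,\int\Gamma[z])$, measured on the grid, tends to zero. The limit is nontrivial, since by (3.9) the loss has already dropped by a fixed amount at each sufficiently negative $j$. The curve $Z$ depends neither on the law of the initialization nor on $\kappa$. The factor $\rho_L$ only records the rounding of $T_L$ to an integer.

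**Remark 3.4.3.** For the tanh network with $R=1$, the limiting forward pass is

$$\dot H_s=\operatorname{Re}\Big[(e^{\mathrm i\theta_1}-1)\,z(s)\operatorname{diag}(\sigma'(H_s))\,\overline{z(s)}\,\sigma(H_s)\Big],\qquad z(s)\in\mathbb C^{d\times d}.\tag{3.13}$$

A layer of (1.2) uses the $d$ features $\sigma(h_l)$, whereas the limit uses the $d^2$ features $\sigma'(h_k)\sigma(h_l)$.

The proof needs a notion of convergence that detects oscillations. Consider sequences $U=U^{(L)}$, along some set of depths, with $\|U\|_4=O(L^{-1/4})$. For each $n\in\mathbb Z$, the step functions

$$s\mapsto L\,U_{\lfloor Ls\rfloor}U^\top_{\lfloor Ls\rfloor+n}$$

are bounded in $L^2(0,1)$. We say that $U$ *has correlations* $(c_n)$ if they converge weakly to $c_n$ for every $n$. Correlations always exist along a subsequence. The weak limits are unchanged if the index is shifted by a fixed integer or if boundedly many indices are omitted. If $U$ and $U'$ have correlations $(c_n)$ and $(c_n')$, the Cauchy–Schwarz inequality gives

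$$\|c_n-c_n'\|_{L^1}\le\limsup_L\,(\|U\|_2+\|U'\|_2)\|U-U'\|_2.\tag{3.14}$$

**Lemma 3.4.4.** *Let $W$ have correlations $(c_n)$, and let $(H,\Pi)$ solve (2.4) with $\Gamma=c_1-c_0$.*

*(a) $(h_{\lfloor Ls\rfloor},q_{\lfloor Ls\rfloor})\to(H_s,\Pi_s)$ uniformly in $s$.*

*(b) If $U$ has correlations $(c_n[z])$ with $z\in\mathcal Z$, then $P[W]U$ has correlations $(c_n[z'])$, where $z_a'(s)=S(B(H_s,\Pi_s),\theta_a)z_a(s)$.*

*Proof.* The $\ell^4$ bound gives $\|W\|_2=O(1)$ and $\|W\|_\infty\to0$, so Lemma 3.2.1 applies. It also gives $\sum_{k\le i<l}|\gamma_i|\le C((l-k)/L)^{1/2}$. By (3.4), $h$ and $q$ are uniformly within $o(1)$ of a bounded equicontinuous family.

The step function with values $L\gamma_k$ converges weakly to $\Gamma$. Passing to the limit in (3.4), every uniform limit point of $(h,q)$ solves (2.4). That solution is unique, which proves (a).

By (a) and Lemma 3.2.1, uniformly for $1\le k\le L-1$,

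$$(P[W]U)_k=\sum_{l=-1}^1\big(\Theta_l(k/L)+o(1)\big)U_{k+l}.$$

Here the $\Theta_l$ are continuous real matrices with $\sum_l\Theta_l(s)e^{\mathrm il\theta}=S(B(H_s,\Pi_s),\theta)$. So $P[W]U$ satisfies the $\ell^4$ bound, and its $n$-th correlation is

$$\sum_{l,l'}\Theta_l\,c_{n+l'-l}[z]\,\Theta_{l'}^\top=\sum_a\operatorname{Re}\big(e^{\mathrm in\theta_a}\,\overline{z_a'}\,z_a'^\top\big).\qquad∎$$

*Proof of Theorem 3.4.2.* It suffices to show that every sequence of depths has a subsequence along which the claims hold. Write $W^j=W(T_L+j)$. By Lemma 3.2.3 and a diagonal argument, we may assume that $\rho_L\to\rho$ and that every $W^j$, $j\in\mathbb Z$, has correlations $(c^j_n)$. Let $(H^j,\Pi^j)$ be the corresponding solutions of (2.4). Define linear operators on $\mathcal Z$ by

$$(\mathsf S_jz)_a(s)=S\big(B(H_s^j,\Pi^j_s),\theta_a\big)z_a(s).$$

**Bounds on products.** For $j\le0$, Lemma 3.2.3 and (3.2) give $\limsup_L\|W^j\|_2\le C\Lambda^j$, with $C$ independent of $j$. By (3.5),

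$$\|\mathsf S_j-\mathsf S\|\le C\Lambda^j,\qquad\limsup_L\|P[W^j]\|_{2\to2}\le\Lambda+C\Lambda^j\qquad(j\le0).$$

These errors are summable over $j\le0$. Hence, for every $j$ and every $M\ge\max(0,-j)$,

$$\|\mathsf S_{j-1}\cdots\mathsf S_{-M}\|+\limsup_L\big\|P[W^{j-1}]\cdots P[W^{-M}]\big\|_{2\to2}\le K_j\Lambda^M.\tag{3.15}$$

Here $K_j$ does not depend on $M$, and we may take $K_j=C\Lambda^j$ for $j\le0$.

**The amplitudes.** Put $z^{j,M}=\mathsf S_{j-1}\cdots\mathsf S_{-M}(\rho\Lambda^{-M}\zeta)$. Since $\mathsf S\zeta=\Lambda\zeta$,

$$z^{j,M+1}-z^{j,M}=\mathsf S_{j-1}\cdots\mathsf S_{-M}(\mathsf S_{-M-1}-\mathsf S)(\rho\Lambda^{-M-1}\zeta).$$

This has norm at most $CK_j\Lambda^{-M}$. Thus $z^{j,M}$ converges in $\mathcal Z$ to some $z^j$, and $z^{j+1}=\mathsf S_jz^j$. For $j\le0$, summing over $M\ge-j$ gives

$$\|z^j-\rho\Lambda^j\zeta\|\le C\Lambda^{2j}.\tag{3.16}$$

**Identification of the correlations.** By Lemmas 3.1.2 and 3.2.2 and by (3.2), $V(T_L-M)$ has correlations $(c_n[\rho\Lambda^{-M}\zeta])$. Repeated use of Lemma 3.4.4(b) shows that

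$$U^{j,M}:=P[W^{j-1}]\cdots P[W^{-M}]\,V(T_L-M)$$

has correlations $(c_n[z^{j,M}])$. The same product of operators maps $W^{-M}$ to $W^j$. So Lemma 3.2.3 and (3.15) give

$$\limsup_L\|W^j-U^{j,M}\|_2\le K_j\Lambda^M\cdot C\Lambda^{-2M}.$$

Letting $M\to\infty$ in (3.14), we obtain $c_n^j=c_n[z^j]$. Consequently $(H^j,\Pi^j)=(H[z^j],\Pi[z^j])$, and the relation $z^{j+1}=\mathsf S_jz^j$ becomes $z^{j+1}=\Psi(z^j)$. By (3.16) and Lemma 3.4.1, $z^j=Z(\rho\Lambda^j)$. Since $Z$ is continuous, Lemma 3.4.4(a) gives (3.12).

**Hölder estimates.** Choose an even $r$ with $1/2-1/r>\alpha$. Then $L^\alpha\|W^j\|_\infty\le L^\alpha\|W^j\|_r\to0$. This also shows that the term $W_kW_{k,l}^\top$ in (2.3) is negligible in (3.11).

It remains to bound

$$E_{k,l}=\sum_{k\le i<l}\gamma_i-\int_{k/L}^{l/L}\Gamma[z]\,ds.$$

Weak convergence in $L^2$ implies uniform convergence of primitives, so $\max_{k,l}|E_{k,l}|\to0$. Hölder's inequality and the $\ell^r$ bound give $|E_{k,l}|\le C((l-k)/L)^{1-2/r}$. Since $1-2/r>2\alpha$, interpolating between these two estimates proves (3.11). ∎

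# Chapter 4. An explicit example

Theorem 3.4.2 reduces training near $T_L$ to the study of one curve. In this chapter we follow that curve for a small tanh network and show that it reaches zero loss. Take $d=N=2$ and

$$x^1=0.9\,e_1,\quad y^1=0.8\,e_1,\qquad x^2=0.9\,e_2,\quad y^2=e_2.\tag{4.1}$$

Let $\mathcal A(W)=\frac12(\mathbb W_{0,L}^{12,21}-\mathbb W_{0,L}^{21,12})$ be the signed area enclosed by the closed polygon $k\mapsto(W_k^{12},W_k^{21})$.

**Theorem 4.0.1.** *For every sufficiently small $\eta$ there is an open neighbourhood of (4.1) in $\mathbb R^8$ with the following property. For each dataset in it there are $c,C,j_0>0$ such that, almost surely, for all $j\ge j_0$,*

$$\limsup_{L\to\infty}J(W(T_L+j))\le Ce^{-cj},\qquad\liminf_{L\to\infty}\mathcal A(W(T_L+j))>\frac1{10},$$

*although $\|W(T_L+j)\|_\infty\le L^{-1/2+o(1)}$.*

*Proof.* By Theorem 3.4.2, it suffices to prove the corresponding statements for $Z(\rho\Lambda^j)$, uniformly in $\rho\in[1,\Lambda]$. We begin with the dataset (4.1) itself.

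**The fastest mode.** Put $b=0.05\tanh0.9$ and $\varsigma=\sigma'(0.9)$. Since $\cosh0.9>1.43>\sqrt2$, we have $\varsigma<1/2$. By (2.6),

$$z^*B_0z=b\big[\varsigma|z_{11}|^2-\varsigma|z_{22}|^2+2\mathrm i\operatorname{Im}(z_{12}\bar z_{21})\big].$$

The eigenvalues of $(S(\theta)-I)/\eta$ are therefore $\pm2b\varsigma(1-\cos\theta)$ and $\pm2b\sin\theta$. Their maximum on $(0,\pi]$ is $2b$. It is attained only at $\theta_1=\pi/2$, where it is simple and nondegenerate. Thus $R=1$, and we may take $\zeta=E(e^{\mathrm i\pi/4}/\sqrt2)$, where

$$E(w)=\begin{pmatrix}0&w\\\bar w&0\end{pmatrix}.$$

**An invariant plane.** Let $\omega=\mathrm i-1$, and let $z\equiv E(w)$ be constant in $s$. Put $\beta_1=\operatorname{Re}(\omega w^2)$ and $\beta_2=\operatorname{Re}(\omega\bar w^2)$. The vector field in (3.13) is

$$h\mapsto\big(\beta_1\sigma(h_1)\sigma'(h_2),\ \beta_2\sigma'(h_1)\sigma(h_2)\big).$$

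It preserves both axes, and its Jacobian on them is diagonal. Hence $H^i_s=a_i(s)e_i$ and $\Pi^i_s=\pi_i(s)e_i$, with $\dot a_i=\beta_i\sigma(a_i)$ and $\dot\pi_i=-\beta_i\sigma'(a_i)\pi_i$. It follows that $b_i:=\pi_i\sigma(a_i)$ is constant in $s$, and that

$$\sinh a_i(1)=e^{\beta_i}\sinh0.9.$$

By (2.6), the sesquilinear form of $B(H_s,\Pi_s)$ at a general matrix $z$ is

$$b_1\big(\sigma'(a_1)|z_{11}|^2+z_{12}\bar z_{21}\big)+b_2\big(\sigma'(a_2)|z_{22}|^2+z_{21}\bar z_{12}\big).$$

So (3.8) gives $\nabla\mathcal J(E(w))=E((b_1\bar\omega+b_2\omega)\bar w)$. The plane of constant profiles $E(w)$ is therefore invariant under $\Psi$. It contains the curve $Z$, and $\Psi$ acts on it as gradient descent for the restriction of $\mathcal J$.

**Convergence in the plane.** The map $w^2\mapsto(a_1(1),a_2(1))$ is a diffeomorphism from $\mathbb C$ onto $(0,\infty)^2$, and

$$\mathcal J(E(w))=\tfrac14\big[(a_1(1)-0.8)^2+(a_2(1)-1)^2\big].$$

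The sublevel set $\{\mathcal J\le\mathcal J(0)\}$ in the plane is compact, because it corresponds to the disc of radius $0.1\sqrt2$ about $(0.8,1)$. The only critical points are $0$ and two points $\pm z_\infty$ of zero loss.

For small $\eta$, a step from this sublevel set decreases $\mathcal J$ by at least $\frac\eta2\|\nabla\mathcal J\|^2$. By (3.9), the orbit $Z(\rho\Lambda^j)$ lies strictly below the level $\mathcal J(0)$ for very negative $j$. Its accumulation points as $j\to\infty$ are thus critical and different from $0$. Hence $\mathcal J(Z(\rho\Lambda^j))$ decreases to $0$. By Dini's theorem the convergence is uniform in $\rho\in[1,\Lambda]$, and so is the approach to $\{\pm z_\infty\}$. At these two points the area is

$$\tfrac12\big(\Gamma^{12,21}-\Gamma^{21,12}\big)=\tfrac12(\beta_2-\beta_1)=\tfrac12\log\frac{\sinh1}{\sinh0.8}>0.13.$$

**Nondegeneracy of the limit.** We claim that the differential of $z\mapsto H_1[z]\in\mathbb R^4$ at $z_\infty$ is onto. For $q\in\mathbb R^4$, the $L^2$ gradient of $\langle q,H_1[z]\rangle$ is a continuous function of $s$. At $z_\infty$, its value at $s=1$ is the gradient of $z\mapsto\operatorname{Re}(\omega z^*B(y,q)z)$.

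Put $\varsigma_i=\sigma'(|y^i|)\in(0,1)$. Up to nonzero factors, the coefficients of the four entries of $q$ in this function are the real parts of $\omega$ times

$$\varsigma_1|z_{11}|^2+z_{12}\bar z_{21},\qquad\varsigma_2|z_{22}|^2+z_{21}\bar z_{12},$$
$$\varsigma_1z_{21}\bar z_{11}+z_{22}\bar z_{21},\qquad z_{11}\bar z_{12}+\varsigma_2z_{12}\bar z_{22}.$$

At $z_\infty$, the differentials of the first two involve only $dz_{12}$ and $dz_{21}$. They are independent, since they restrict to $d\beta_1$ and $d\beta_2$ on the plane. The differentials of the last two involve only $dz_{11}$ and $dz_{22}$. The moduli of their coefficients are proportional to $(\varsigma_1,1)$ and $(1,\varsigma_2)$, so they are independent because $\varsigma_1\varsigma_2\ne1$. This proves the claim.

**Perturbation of the data.** For nearby data the maximum defining $\Lambda$ remains unique, simple and nondegenerate. So $R=1$, and $\Lambda$, $\theta_1$ and a suitable choice of $\zeta$ vary continuously. The estimates in Lemma 3.4.1 are locally uniform in the data, so $Z$ varies continuously too.

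Since $|\nabla\ell|^2=\ell$, the claim and continuity provide balls about $\pm z_\infty$ in $\mathcal Z$ on which, for all nearby data, $\nabla\mathcal J$ is Lipschitz and

$$c\,\mathcal J\le\|\nabla\mathcal J\|_{L^2}^2\le\|\nabla\mathcal J\|^2\le C\,\mathcal J.$$

The balls and the constants do not depend on $\eta$. We take the balls small enough that the area exceeds $0.11$ on them.

For small $\eta$, a step within one of these balls satisfies

$$\mathcal J(\Psi(z))\le(1-c\eta+C'\eta^2)\mathcal J(z)\le(1-c\eta/2)\mathcal J(z),$$

and has length at most $\eta\sqrt{C\mathcal J(z)}$. Summing, the orbit of $z$ travels at most $C''\sqrt{\mathcal J(z)}$ while it remains in the ball. An orbit that starts close enough to $\pm z_\infty$, with small enough loss, therefore never leaves the ball, and its loss decays geometrically.

For the dataset (4.1), there is $j_0$ such that all the points $Z(\Lambda^{j_0+\tau})$, $\tau\in[0,1]$, meet these two conditions strictly. By continuity, the same holds on a neighbourhood of (4.1). ∎

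**Remark 4.0.2.** We do not claim that the curve $Z$ reaches zero loss for general data. Theorem 3.4.2 covers any bounded number of steps after $T_L$. Whether other frequencies take over after a further time of order $\log L$ is left open.

# Bibliography

[1] C. Bayer, P. K. Friz and N. Tapia. "Stability of deep neural networks via discrete rough paths". *SIAM J. Math. Data Sci.* 5 (2023).

[2] F. Benning, I. Nourdin and G. Peccati. *Correlated initialization of deep residual networks*. 2026. arXiv:2609.03589.

[3] L. Chizat. *The hidden width of deep ResNets: tight error bounds and phase diagram*. 2025. arXiv:2509.10167.

[4] R. Cont, A. Rossier and R. Xu. *Convergence and implicit regularization properties of gradient descent for deep residual networks*. 2022. arXiv:2204.07261.

[5] W. E. "A proposal on machine learning via dynamical systems". *Commun. Math. Stat.* 5 (2017).

[6] P. Friz, P. Gassiat and T. Lyons. "Physical Brownian motion in a magnetic field as a rough path". *Trans. Amer. Math. Soc.* 367 (2015).

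[7] P. K. Friz and M. Hairer. *A Course on Rough Paths*. 2nd ed. Springer, 2020.

[8] P. Gassiat and F. Suciu. *A gradient flow on control space with rough initial condition*. 2024. arXiv:2407.11817.

[9] P. Gérard, P. A. Markowich, N. J. Mauser and F. Poupaud. "Homogenization limits and Wigner transforms". *Comm. Pure Appl. Math.* 50 (1997).

[10] B. S. Goh. "Necessary conditions for singular extremals involving multiple control variables". *SIAM J. Control* 4 (1966).

[11] Y. Guo and H. J. Hwang. "Pattern formation (II): the Turing instability". *Proc. Amer. Math. Soc.* 135 (2007).

[12] K. He, X. Zhang, S. Ren and J. Sun. "Deep residual learning for image recognition". *CVPR* (2016).

[13] T. Kato. *Perturbation Theory for Linear Operators*. 2nd ed. Springer, 1976.

[14] Z. Li, Y. Luo and K. Lyu. "Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning". *ICLR* (2021).

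[15] T. J. Lyons. "Differential equations driven by rough signals". *Rev. Mat. Iberoamericana* 14 (1998).

[16] P. Marion, Y.-H. Wu, M. E. Sander and G. Biau. "Implicit regularization of deep residual networks towards neural ODEs". *ICLR* (2024). arXiv:2309.01213.

[17] M. E. Sander, P. Ablin and G. Peyré. "Do residual neural networks discretize neural ordinary differential equations?" *NeurIPS* (2022). arXiv:2205.14612.

[18] G. Susanna. *Weights regularity for residual neural networks in the depth limit*. Master's thesis, Università degli Studi di Trento.

[19] H. J. Sussmann and W. Liu. "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories". *Proc. 30th IEEE Conference on Decision and Control* (1991).
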